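\documentclass[letterpaper,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[noadjust]{cite}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\F{\mathcal{F}}
\def\cS{\mathcal{S}}
\def\cA{\mathcal{A}}
\def\cJ{\mathcal{J}}
\def\cY{\mathcal{Y}}
\def\cK{\mathcal{K}}
\def\cT{\mathcal{T}}
\def\one{\mathbf{1}}
\def\eps{\epsilon}
\def\tp{^\intercal}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\VaR}{VaR}

\title{Tail-Risk Constrained Control under Heavy-Tailed Noise:\\
The Exact Linear Quadratic Trade-off}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
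\maketitle

\begin{abstract}
Under power-law noise, the probability that a controller exceeds a cumulative
budget on state or input energy decays only polynomially in the horizon.
Existing linear quadratic designs for such noise constrain a variance in place
of this probability. We solve the tail-constrained problem itself in the
long-horizon limit, over all causal policies, for any number of input-dependent
quadratic budgets and every tail index above two. Our main theorem determines
all achievable pairs of average cost and tail behavior, including the leading
constant. It follows that minimizing the average cost under a joint chance
constraint, or under a CVaR constraint, converges to an explicit deterministic
convex program with no duality gap. The optimum is approached by a two-mode
policy. It applies Riccati gains whose risk weights decrease over time, and it
switches to a recovery gain if a large shock occurs. For one budget the schedule
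solves a planar differential equation. Fixed linear gains can have an arbitrarily
larger violation probability at the same cost, and with $k$ budgets their
worst-case loss in Value-at-Risk is a factor of order $k$.
\end{abstract}

\begin{IEEEkeywords}
\textit{Risk-aware Optimal Control; Heavy-tailed Noise; Joint Chance
Constraints; Linear Quadratic Regulator (LQR); Large Deviations; Ergodic-risk}
\end{IEEEkeywords}

\section{Introduction}

Many control tasks come with budgets that are spent over a whole mission, such
as battery energy, actuator wear and accumulated tracking error. The designer
wants the least average cost among the controllers that respect all budgets,
except with a prescribed small probability. For Gaussian noise, the classical
tool for shaping such probabilities is the exponential criterion of Jacobson and
Whittle \cite{jacobson,whittle}. For power-law noise that criterion is infinite
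under every policy.

The response has been to constrain a variance. Tsiamis et al.\ \cite{tsiamis}
bound the predictive variance of the state cost, and Zhao et al.\ \cite{zhao}
solve the average-cost version by policy optimization. Talebi and Li
\cite{talebi} ask how to control \emph{long-term cumulative} risk under heavy
tails. They accumulate the unpredictable parts of a quadratic risk functional,
prove a central limit theorem under a fourth-moment condition, and constrain the
resulting ergodic-risk variance over linear gains. Their strong duality result
requires a functional that does not involve the input. More recently, Teng et
al.\ \cite{teng} computed the variance of the discounted return and gave a method
that finds stationary points of a mean-variance objective over linear gains.
However, over a horizon $T$ a variance describes fluctuations of order $\sqrt T$,
whereas overrunning a budget is a deviation of order $T$. Under heavy tails the
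first does not determine the second.

Less is known about constraints on the tail itself. Chertkov et al.\
\cite{chertkov} pose the chance-constrained problem for the cumulative cost and
study it for Gaussian noise and constant gains. Ye and Tang \cite{ye} treat
regularly varying noise by tightening the state constraints of a tube-based
predictive controller. Dynamic programming on an augmented state \cite{bauerle}
is exact, but gives no explicit value or policy. To our knowledge, the optimal
trade-off between average cost and cumulative tail risk under heavy-tailed noise
has not been determined, even for a scalar system.

This paper determines that trade-off. We constrain the tail of the worst of $k$
quadratic budgets, and allow nonlinear, history-dependent and randomized
policies (Section~\ref{sec:setup}). The noise may have an infinite fourth
moment. We prove that every policy is asymptotically dominated, in mean cost and
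at all tail thresholds at once, by a two-mode policy that follows a
deterministic spending plan (Section~\ref{sec:main}). The risk of a plan is
explicit and convex. This yields the limit of the constrained problem, strong
duality, and a Riccati description of the optimal gains
(Section~\ref{sec:duality}). We then solve the case of one budget
(Section~\ref{sec:single}) and quantify what fixed linear gains lose
(Section~\ref{sec:linear}).

Several earlier ideas enter the analysis. That a heavy-tailed sum becomes large
through one big jump is classical \cite{ekm}, and is known for multivariate and
dependent sequences \cite{hult,mikosch}. Controlled versions have been studied
for ruin probabilities in one-dimensional insurance models \cite{schmidli}.
Pathwise lower bounds from the Riccati identity appear in work on optimality in
probability and in distribution \cite{presman,belkina}. Closest in spirit,
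Blanchet et al.\ \cite{blanchet} show that a \emph{static} linear
chance-constrained program with regularly varying data has a convex limit; see
also \cite{deo}. In our problem the decision is a feedback law, which spends
budget before the jump and reacts after it. The set of fatal jumps therefore
depends on the policy and changes over time. The new step is to identify the best
possible such set and to prove a matching bound for all causal policies.

\section{Tail-Risk Criteria and Problem Setup}\label{sec:setup}

We study the system
\begin{equation}\label{eq:dyn}
X_{t+1}=AX_t+BU_t+W_{t+1},\qquad 0\le t<T,
\end{equation}
with $X_t\in\R^n$, $U_t\in\R^m$ and a fixed initial state $X_0$. Write
$Z_t=(X_t,U_t)$ and $F=[A\;\,B]$. Let $\F_t$ be generated by $W_1,\dots,W_t$ and
a random seed independent of the noise. A policy is \emph{admissible} if each
$U_t$ is $\F_t$-measurable. It may depend on $T$.

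\begin{assumption}\label{as:noise}
The $W_t$ are i.i.d.\ copies of a zero-mean vector $W$ with covariance
$\Sigma\succ0$. There are $\alpha>2$ and a random unit vector $\Theta$ such that,
for every $u>0$,
\[
\frac{\P[\,|W|>ur,\ W/|W|\in\cdot\,]}{\P[\,|W|>r\,]}\to
u^{-\alpha}\,\P[\Theta\in\cdot\,]\quad\text{weakly as }r\to\infty .
\]
\end{assumption}

This is multivariate regular variation \cite{resnick}. It holds, for example, for
Student's $t$ noise with $\alpha$ degrees of freedom. No density is needed. Put
\[
a\coloneqq\alpha/2>1,\qquad p_T\coloneqq T\,\P[\,|W|>\sqrt T\,]=T^{1-a+o(1)} .
\]
For each $r>0$, the measures $\nu_T\coloneqq(T/p_T)\,\P[W/\sqrt T\in\cdot\,]$
converge weakly on $\{|w|\ge r\}$ to the measure $\nu$ defined by
$\nu\{|w|>u,\ w/|w|\in\cdot\}=u^{-\alpha}\P[\Theta\in\cdot\,]$. In particular, if
$f\ge0$ is continuous and homogeneous of degree two, then $\nu\{f=1\}=0$ and
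\begin{equation}\label{eq:homog}
\nu_T\{f>1\}\to\nu\{f>1\}=\E[f(\Theta)^a].
\end{equation}

Let $g_i(z)=z\tp G_iz$ for $0\le i\le k$. Here $g_0$ is the performance cost,
typically with $G_0=\mathrm{diag}(Q,R)$, and $g_1,\dots,g_k$ are risk
functionals.

\begin{assumption}\label{as:sys}
The pair $(A,B)$ is stabilizable, $G_0\succ0$, $G_1,\dots,G_k\succeq0$, and
$G_1+\dots+G_k\succ0$.
\end{assumption}

An individual risk functional may thus see only one state or one actuator. The
last condition holds, for instance, when the performance cost has a budget of its
own, however generous. Both assumptions are in force throughout.

\subsection{Tail-Risk Criterion for Long Horizons}

Define the normalized spending $Y_t=(Y_t^0,\dots,Y_t^k)$, the average cost and the
worst budget usage by
\[
Y_t^i\coloneqq\frac1T\sum_{j<t}g_i(Z_j),\qquad
\cJ_T\coloneqq\E[Y_T^0],\qquad L_T\coloneqq\max_i Y_T^i .
\]
The symbol $\max_i$ always ranges over $1\le i\le k$, vector inequalities are
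componentwise, and $\one$ is the all-ones vector. Unequal budgets are handled by
rescaling the $G_i$.

Let $\VaR_\delta(L)\coloneqq\inf\{b:\P[L>b]\le\delta\}$. Fix a probability measure
$\omega$ on a bounded interval $(0,\bar\beta]$ such that
$\int\beta^{-1/a'}\omega(d\beta)<\infty$ for some $a'\in(1,a)$. Our
\emph{tail-risk criterion} is
\[
\rho_T\coloneqq\int\VaR_{\beta p_T}(L_T)\,\omega(d\beta).
\]
If $\omega$ is the point mass at $\beta$, then $\rho_T\le b$ is the joint chance
constraint $\P[L_T>b]\le\beta p_T$. If $\omega$ is uniform on $(0,\beta]$, then
$\rho_T$ is the Conditional Value-at-Risk (CVaR) of $L_T$ at level $\beta p_T$.
Remark~\ref{rem:scales} shows that vanishing levels of any other order lead to
degenerate problems.

\medskip\noindent\textbf{Problem.} Given a budget $b$, the \emph{Tail-Risk
Constrained Optimal Control Problem} (Tail-Risk COCP) is
\begin{equation}\label{eq:cocp}
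V_T(b)\coloneqq\inf\{\cJ_T:\ \text{the policy is admissible and }\rho_T\le b\}.
\end{equation}
We seek the limit of $V_T(b)$ and policies that approach it.

\section{Quadratic Tail-Risk for LTI Systems}\label{sec:main}

Let $\cS$ be the set of gains $K$ for which $A_K=A+BK$ is Schur stable. For
$K\in\cS$ put $E_K=[I\;\,K\tp]\tp$ and
\[
G_i^K=E_K\tp G_iE_K,\qquad P_i^K=\sum_{j\ge0}(A_K^j)\tp G_i^KA_K^j,\qquad
J_i(K)=\tr(P_i^K\Sigma).
\]
Thus $J(K)=(J_0(K),\dots,J_k(K))$ lists the average spending rates under $K$.

We use the following standard LQR facts. Let $\ell\in\R^{k+1}$ satisfy $\ell\ge0$
and $G_\ell\coloneqq\sum_i\ell_iG_i\succ0$. The stabilizing Riccati solution
$P_\ell\succ0$ and the gain $K_\ell\in\cS$ for the stage cost $G_\ell$ are smooth
in $\ell$, and
\begin{equation}\label{eq:bellman}
z\tp G_\ell z\ge x\tp P_\ell x-(Fz)\tp P_\ell Fz\qquad\text{for all }z=(x,u).
\end{equation}
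Moreover $P_\ell\preceq\sum_i\ell_iP_i^K$ for $K\in\cS$, with equality exactly at
$K=K_\ell$. Hence
\[
\varphi(\ell)\coloneqq\tr(P_\ell\Sigma)=\min_{K\in\cS}\ell\cdot J(K),\qquad
\nabla\varphi(\ell)=J(K_\ell).
\]
The weights that involve only the risk functionals form the set
\[
\Delta\coloneqq\{\mu\in\R^{k+1}:\ \mu_0=0,\ \mu_1,\dots,\mu_k>0,\ \mu\cdot\one=1\}.
\]

Two static objects describe what feedback can achieve. The first is the
\emph{rate region} $\cA$, the closure of
$\{v:v\ge J(K)\text{ for some }K\in\cS\}$. The second is
\[
\Phi(z,\Xi)\coloneqq\inf_{K\in\cS}\max_i\big[z_i+\tr(P_i^K\Xi)\big],\qquad
z\in\R^{k+1},\ \Xi\succeq0 .
\]
Suppose that $z$ has been spent when a disturbance $w\sqrt T$ arrives at time
$sT$. Then $\Phi(z,ww\tp+(1-s)\Sigma)$ will turn out to be the least final budget
usage that can still be reached.

\begin{lemma}\label{lem:static}
(i) $\cA=\{v:\ell\cdot v\ge\varphi(\ell)\text{ for all }\ell>0\}$. In particular,
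$\cA$ is convex.

(ii) If $v\in\cA$ and $\ell\cdot v=\varphi(\ell)$, where $\ell\ge0$ and
$G_\ell\succ0$, then $v\ge J(K_\ell)$.

(iii) $\Phi(z,\Xi)=\sup_{\mu\in\Delta}[\mu\cdot z+\tr(P_\mu\Xi)]$.

(iv) For each $\eps>0$ there is a finite set $\cK\subset\cS$ such that
$\min_{K\in\cK}\max_i[z_i+\tr(P_i^K\Xi)]\le(1+\eps)\Phi(z,\Xi)$ for all $z\ge0$ and
$\Xi\succeq0$.
\end{lemma}

\begin{proof}
We start with the usual covariance convexification \cite{boyd}. Fix $\Xi\succ0$.
Then $\tr(P_i^K\Xi)=\tr(G_iM_K)$, where $M_K=E_KS_KE_K\tp$ and
$S_K=A_KS_KA_K\tp+\Xi$. A convex combination $M$ of such matrices satisfies
$M\succeq0$ and $M_{xx}=FMF\tp+\Xi\succ0$. For $K=M_{ux}M_{xx}^{-1}$, a Schur
complement gives $M\succeq E_KM_{xx}E_K\tp$. Hence
$M_{xx}\succeq A_KM_{xx}A_K\tp+\Xi$, so $K\in\cS$, $S_K\preceq M_{xx}$ and
$M_K\preceq M$. The vectors that dominate $(\tr(P_i^K\Xi))_{0\le i\le k}$ for some
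$K\in\cS$ therefore form a convex, upward closed set.

If $v$ is outside the closure of this set, separation gives $\ell\ge0$ with
$\ell\cdot v<\inf_K\sum_i\ell_i\tr(P_i^K\Xi)$. The traces are nonnegative, so this
persists when all $\ell_i$ are increased slightly. Thus
$\ell\cdot v<\tr(P_\ell\Xi)$ for some $\ell>0$. For $\Xi=\Sigma$ this is the
nontrivial inclusion in (i). For (ii), use
$(\ell+te_i)\cdot v\ge\varphi(\ell+te_i)$ with $t\downarrow0$ to get
$v_i\ge\partial_i\varphi(\ell)$.

In (iii), the inequality ``$\ge$'' is immediate. Let $\Xi\succ0$ and
$c<\Phi(z,\Xi)$. Apply the separation argument, with coordinate $0$ deleted, to
$v=c\one-z$. It gives $\mu\in\Delta$ with $c<\mu\cdot z+\tr(P_\mu\Xi)$. For
singular $\Xi$, use $\Phi(z,\Xi)\le\Phi(z,\Xi+\delta I)$, let $\delta\downarrow0$,
and note that $P_\mu$ is bounded on $\Delta$.

By (iii), $\Phi$ is Lipschitz and positively homogeneous. It does not depend on
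$z_0$, and it is positive on the compact set
$\{z\ge0,\ z_0=0,\ \Xi\succeq0,\ \max_iz_i+\tr\Xi=1\}$. Each point of this set has a
neighborhood on which one gain achieves a value below $(1+\eps)\Phi$. A finite
subcover proves (iv).
\end{proof}

A \emph{plan} is an absolutely continuous path $y:[0,1]\to\R^{k+1}$ with $y(0)=0$
and $\dot y(s)\in\cA$ almost everywhere. Plans form a convex set $\cY$. For
$\mu\in\Delta$ define the \emph{reserve}
\[
d_\mu(s,z,b)\coloneqq b-\mu\cdot z-(1-s)\varphi(\mu).
\]
It is the $\mu$-weighted budget that is neither spent nor needed for the remaining
ordinary noise. With $x^+=\max(x,0)$ and $c/0=\infty$, define the \emph{hazard}
\begin{equation}\label{eq:hazard}
h(s,z,b)\coloneqq\E\sup_{\mu\in\Delta}
\Big(\frac{\Theta\tp P_\mu\Theta}{d_\mu(s,z,b)^+}\Big)^{a}
=\nu\big\{w:\Phi\big(z,ww\tp+(1-s)\Sigma\big)>b\big\}.
\end{equation}
The equality follows from Lemma~\ref{lem:static}(iii) in polar coordinates. For a
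bounded measurable path $y$, set
\begin{equation}\label{eq:limitrisk}
H_y(b)\coloneqq\int_0^1h(s,y(s),b)\,ds,\qquad
q_y(\beta)\coloneqq\inf\{b:H_y(b)\le\beta\},\qquad
\rho(y)\coloneqq\int q_y\,d\omega .
\end{equation}

\begin{lemma}\label{lem:rho}
(i) The functional $\rho$ is finite, convex and nondecreasing, and
$\rho(y+c\one)=\rho(y)+c$. Hence it is $1$-Lipschitz in the supremum norm.

(ii) $q_y(\beta)\le b$ if and only if $H_y(b)\le\beta$. On nonnegative paths, $\rho$
is lower semicontinuous under pointwise convergence.

(iii) If $y$ is a plan, then $H_y(b)=\infty$ for $b<\max_iy_i(1)$, and
$H_y(b)<\beta$ for $b>q_y(\beta)$.
\end{lemma}

\begin{proof}
The map $x\mapsto(x^+)^{-a}$ is convex, nonincreasing and continuous into
$(0,\infty]$, and $d_\mu$ is affine. So $H_y(b)$ is jointly convex in $(y,b)$,
nondecreasing in $y$ and nonincreasing in $b$. It is unchanged when $(y,b)$ is
replaced by $(y+c\one,b+c)$. Since $P_\mu$ is bounded on $\Delta$, we have
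$|q_y(\beta)|\le\|y\|_\infty+C(1+\beta^{-1/a})$. This proves (i).

By Fatou's lemma, $H_y(b)$ is lower semicontinuous in $(y,b)$ under pointwise
convergence. This gives the equivalence in (ii), and lower semicontinuity of
$q_y(\beta)$ in $y$. As $q_y\ge0$ for $y\ge0$, Fatou's lemma applies to $\rho$ too.

If $b<\max_iy_i(1)$, then some $d_\mu(s,y(s),b)$ is negative for all $s$ near $1$,
so $H_y(b)=\infty$. If $q_y(\beta)<b'<b$, then $d_\mu(s,y(s),b')\le b'$ implies
$d_\mu(s,y(s),b)\ge(b/b')\,d_\mu(s,y(s),b')$. Hence $H_y(b)\le(b'/b)^a\beta<\beta$.
\end{proof}

Given $\kappa>0$, we call a time $1\le t<T$ a \emph{shock} if $|W_t|>\kappa\sqrt T$.
The controller observes shocks, because $W_t=X_t-FZ_{t-1}$.
Algorithm~\ref{algo} follows a plan until the first shock. From then on it ignores
the performance cost and protects the budgets.

\begin{algorithm}[ht]
\caption{Two-Mode Policy}\label{algo}
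\begin{algorithmic}[1]
\State \textbf{Parameters:} a plan $y$, gains $K^{(1)},\dots,K^{(N)}\in\cS$, a finite
set $\cK\subset\cS$, and $\kappa>0$
\State Let $\tau$ be the first shock, with $\tau=T$ if there is none
\State For $t<\tau$, apply $U_t=K^{(j)}X_t$ with $j=\lfloor Nt/T\rfloor+1$
\State If $\tau<T$, set $s=\tau/T$ and $w=W_\tau/\sqrt T$, and choose $K\in\cK$
minimizing $\max_i[\,y_i(s)+w\tp P_i^Kw+(1-s)J_i(K)\,]$
\State For $\tau\le t<T$, apply $U_t=KX_t$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
(a) Take any admissible policies, along a sequence of horizons $T\to\infty$, such
that $\P[L_T>b_0]\to0$ for some $b_0$. Then there are a plan $y$ with
$\max_iy_i(1)\le b_0$ and a subsequence along which
\[
\liminf\cJ_T\ge y_0(1),\qquad
\liminf\frac{\P[L_T>b]}{p_T}\ge H_y(b)\ \text{ for all }b,\qquad
\liminf\rho_T\ge\rho(y).
\]
(b) For every plan $y$ and $\eps>0$, the other parameters of Algorithm~\ref{algo} can
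be chosen, independently of $T$, so that
\[
\limsup\cJ_T\le y_0(1)+\eps,\qquad
\limsup\frac{\P[L_T>(1+\eps)b]}{p_T}\le H_y(b)\ \text{ for all }b,\qquad
\limsup\rho_T\le(1+\eps)\rho(y).
\]
\end{theorem}

\begin{remark}
One plan serves all thresholds $b$ and all measures $\omega$. So no use of memory,
nonlinearity or randomization improves on Algorithm~\ref{algo} in the limit. The
noise enters $H_y$ only through $\Sigma$, $\alpha$ and the law of $\Theta$. The
ergodic-risk of \cite{talebi} does appear in the proof: the increments
$D_j-\varphi(\ell)$ in \eqref{eq:telescope} are the ergodic-risk increments of the
functional $x\tp P_\ell x$. Their variance, which may be infinite, has no effect on
the limit.
\end{remark}

\subsection{Proof of the Lower Bound}

We first show that no policy is likely to spend much less than the Riccati value,
even when it starts from a very large state. Below, $C$ denotes constants that do
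not depend on $T$ or on the policy.

\begin{lemma}\label{lem:lower}
Let $\ell\ge0$ with $G_\ell\succ0$, and let $\eps,M>0$. There is a sequence
$\delta_T\to0$ such that, for every admissible policy and all $0\le t<t'\le T$ with
$t'-t\ge\eps T$,
\[
\P\Big[\ell\cdot(Y_{t'}-Y_t)<\min\Big\{\frac{X_t\tp P_\ell X_t}{T},M\Big\}
+\frac{t'-t}{T}\varphi(\ell)-\eps\ \Big|\ \F_t\Big]\le\delta_T .
\]
\end{lemma}

\begin{proof}
Since $G_\ell\succ0$, the event implies $\sum_{j=t}^{t'-1}|Z_j|^2\le C_2T$ for a
constant $C_2$. For large $T$, one of the last $\lceil\sqrt T\rceil$ indices
$l\in[t,t')$ then has $|Z_l|^2\le C_2\sqrt T$. Sum \eqref{eq:bellman} over
$t\le j\le l$ and drop the remaining nonnegative costs:
\begin{equation}\label{eq:telescope}
T\,\ell\cdot(Y_{t'}-Y_t)\ge X_t\tp P_\ell X_t-C\sqrt T+\sum_{j=t+1}^{l}D_j,\qquad
D_j\coloneqq W_j\tp P_\ell W_j+2W_j\tp P_\ell FZ_{j-1}.
\end{equation}
So the event implies $\sum_{j=t+1}^l(D_j-\varphi(\ell))\le-\eps T/2$ for large $T$.

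By the strong law of large numbers, the partial sums of
$W_j\tp P_\ell W_j-\varphi(\ell)$ with at most $T$ terms are uniformly $o(T)$ in
probability. They are independent of $\F_t$. On the event, the cross terms coincide
with the martingale differences
\[
2W_j\tp P_\ell FZ_{j-1}\cdot1\Big\{\textstyle\sum_{u=t}^{j-1}|Z_u|^2\le C_2T\Big\},
\]
whose conditional variances sum to at most $CT$. By Doob's inequality, their partial
sums reach $\eps T/4$ in absolute value with conditional probability $O(1/T)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
\emph{Step 1: the plan.} Let $\Omega_T=\{L_T\le b_0\}$. On $\Omega_T$,
Assumption~\ref{as:sys} gives $\sum_{t<T}|Z_t|^2\le CT$, so all $Y_t$ lie in a fixed
cube $\mathcal Z$. Put
\[
y^T(s)=\E[Y_{\lceil sT\rceil}\mid\Omega_T].
\]
These paths are nondecreasing and uniformly bounded. By Helly's theorem they converge
pointwise, along a subsequence, to a nondecreasing path $\bar y$ with $\bar y(0)=0$.
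Since $\P[\Omega_T]\to1$ and spending is nonnegative, Lemma~\ref{lem:lower} gives
\[
\ell\cdot(\bar y(s')-\bar y(s))\ge(s'-s)\varphi(\ell)\qquad(s<s',\ \ell>0).
\]
By Lemma~\ref{lem:static}(i), the difference quotients of $\bar y$ lie in $\cA$, and so
does its almost everywhere derivative. Thus $y(s)=\int_0^s\dot{\bar y}$ is a plan with
$y\le\bar y$. It satisfies $\max_iy_i(1)\le b_0$. Also
$\cJ_T\ge\P[\Omega_T]\,y_0^T(1)$, which gives the bound on the cost.

\emph{Step 2: a convex minorant of the hazard.} Fix $b$, $\eps\in(0,1)$ and a finite set
$\Delta'\subset\Delta$. Let $\psi(x)=(x+2\eps)^{-a}$ for $x\ge0$, and extend $\psi$ to
$x<0$ by its tangent at $0$. Then $\psi$ is positive and convex, and
$\psi(x)^{-1/a}\ge x+2\eps$ for all $x$. For $s\in[0,1]$ and $z\in\mathcal Z$ put
\[
f_{s,z}(w)=\max_{\mu\in\Delta'}\psi(d_\mu(s,z,b))^{1/a}\,w\tp P_\mu w,\qquad
\hat h(s,z)=\E\max_{\mu\in\Delta'}\psi(d_\mu(s,z,b))\,(\Theta\tp P_\mu\Theta)^a .
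\]
The function $\hat h$ is continuous, bounded, and convex in $z$. The coefficients
$\psi(d_\mu)^{1/a}$ stay in a compact subset of $(0,\infty)$. So there is $\kappa>0$ with
$\{f_{s,z}>1\}\subset\{|w|>\kappa\}$ for all $(s,z)$. By \eqref{eq:homog},
$\nu_T\{f_{s,z}>1\}\to\hat h(s,z)$. The convergence is uniform in $(s,z)$, because both
sides are monotone in the finitely many coefficients and the limit is continuous in them.

\emph{Step 3: fatal shocks.} For $1\le t\le(1-\eps)T$ define
\[
\mathcal D_t=\Big\{\max_{j<t}|W_j|\le\kappa\sqrt T,\ Y_t\in\mathcal Z,\
|Z_{t-1}|^2\le\sqrt T\Big\},\qquad
\mathcal E_t=\mathcal D_t\cap\big\{f_{t/T,Y_t}(W_t/\sqrt T)>1\big\}.
\]
Both $Y_t$ and $\mathcal D_t$ are $\F_{t-1}$-measurable. The events
$\mathcal E_t\in\F_t$ are disjoint, since $t$ is the first shock on $\mathcal E_t$.

Write $d_\mu=d_\mu(t/T,Y_t,b)$. On $\mathcal E_t$, some $\mu\in\Delta'$ satisfies
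$W_t\tp P_\mu W_t/T>\psi(d_\mu)^{-1/a}\ge d_\mu+2\eps$. The middle quantity is bounded and
$|X_t-W_t|\le CT^{1/4}$. Hence $X_t\tp P_\mu X_t/T\ge d_\mu+\eps$ for large $T$. Apply
Lemma~\ref{lem:lower} to each element of $\Delta'$, with $t'=T$, tolerance $\eps/2$ and
$M=|b|+1\ge d_\mu+\eps$. On $\mathcal E_t$, with conditional probability $1-o(1)$ uniformly
in $t$,
\[
L_T\ge\mu\cdot Y_T\ge\mu\cdot Y_t+d_\mu+(1-t/T)\varphi(\mu)+\eps/2=b+\eps/2 .
\]
Therefore $\P[L_T>b]\ge(1-o(1))\sum_t\P[\mathcal E_t]$.

\emph{Step 4: summation.} A shock occurs with probability $O(p_T)=o(1)$. On $\Omega_T$,
if there is no shock, $\mathcal D_t$ holds for all but $C\sqrt T$ values of $t$. We use
the independence of $W_t$ from $\F_{t-1}$, then this observation, and then Jensen's
inequality:
\begin{align*}
\frac1{p_T}\sum_t\P[\mathcal E_t]
&=\frac1T\sum_t\E\big[1_{\mathcal D_t}\,\hat h(t/T,Y_t)\big]+o(1)\\
&\ge\frac1T\sum_t\E\big[\hat h(t/T,Y_t)\mid\Omega_T\big]-o(1)
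\ \ge\ \frac1T\sum_t\hat h\big(t/T,y^T(t/T)\big)-o(1).
\end{align*}
By bounded convergence, the last sum tends to $\int_0^{1-\eps}\hat h(s,\bar y(s))\,ds$.
Now let $\eps\downarrow0$ and let $\Delta'$ increase to a dense subset of $\Delta$. Then
$\hat h\uparrow h$, so
\[
\liminf\P[L_T>b]/p_T\ge H_{\bar y}(b)\ge H_y(b).
\]
The subsequence and the plan were chosen before $b$, so this holds for all $b$.

If $b<q_y(\beta)$, then $H_y(b)>\beta$, and so $\VaR_{\beta p_T}(L_T)\ge b$ eventually.
Fatou's lemma gives the bound on $\rho_T$.
\end{proof}

\subsection{Proof of the Upper Bound}

Between shocks, spending must be predictable outside an event of probability $o(p_T)$. The
next lemma gives one such event for all starting times and states. Let $P_i^{K,l}$ be the
sum of the first $l$ terms of the series for $P_i^K$, so that $P_i^{K,l}\uparrow P_i^K$.

\begin{lemma}\label{lem:typical}
Let $K\in\cS$ and $\eps>0$. For every sufficiently small $\kappa>0$ there are events
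$\cT_T$, determined by the noise, with $\P[\cT_T^c]=o(p_T)$ and the following property.
On $\cT_T$, whenever $U_j=KX_j$ for $t\le j<t'\le T$ and there is no shock strictly
between $t$ and $t'$,
\[
\Big|Y_{t'}^i-Y_t^i-\frac{t'-t}{T}J_i(K)-\frac{X_t\tp P_i^{K,t'-t}X_t}{T}\Big|
\le\eps\Big(1+\frac{|X_t|^2}{T}\Big),\qquad0\le i\le k.
\]
\end{lemma}

\begin{proof}
Here the constants $C$ do not depend on $\kappa\in(0,1)$. Fix $i$ and write $P=P_i^K$. Let
$\tilde W_j=W_j1\{|W_j|\le\kappa\sqrt T\}$, $\xi_0=0$ and
$\xi_j=A_K\xi_{j-1}+\tilde W_j$. Stability gives $|\xi_j|\le C\kappa\sqrt T$ and
$\sum_{j\le T}|\xi_j|^2\le C\sum_{j\le T}|\tilde W_j|^2$.

For $t\le j<t'$ we have $X_j=A_K^{j-t}X_t+\xi_j-A_K^{j-t}\xi_t$. Expanding the quadratic
form and summing geometric series gives
\[
\Big|\sum_{j=t}^{t'-1}X_j\tp G_i^KX_j-X_t\tp P_i^{K,t'-t}X_t
-\sum_{j=t}^{t'-1}\xi_j\tp G_i^K\xi_j\Big|
\le C\kappa\sqrt T\,(|X_t|+\kappa\sqrt T)\le C\kappa\,(T+|X_t|^2).
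\]
So it suffices to show that, for small $\kappa$ and with probability $1-o(p_T)$,
\begin{equation}\label{eq:uniform}
\max_{t\le T}\Big|\sum_{j<t}\xi_j\tp G_i^K\xi_j-tJ_i(K)\Big|\le\eps T/4 .
\end{equation}
The Lyapunov equation $P=G_i^K+A_K\tp PA_K$ yields
\[
\sum_{j<t}\xi_j\tp G_i^K\xi_j=-\xi_t\tp P\xi_t+\sum_{j=1}^t\tilde D_j,\qquad
\tilde D_j\coloneqq\tilde W_j\tp P\tilde W_j+2\tilde W_j\tp PA_K\xi_{j-1}.
\]
Both $\xi_t\tp P\xi_t$ and $|\tilde D_j|$ are at most $C\kappa^2T$. Since $\E W=0$, we have
$\kappa\sqrt T\,|\E\tilde W_j|\le\E[|W|^2;|W|>\kappa\sqrt T]\to0$. Hence
$\E[\tilde D_j\mid\F_{j-1}]=J_i(K)+o(1)$ uniformly. Fix $0<\sigma<\min\{1,a-1\}$. Then
$\E|\tilde W_j|^4\le T^{1-\sigma}\E|W|^{2+2\sigma}$, so the conditional variance of
$\tilde D_j$ is at most $C(T^{1-\sigma}+|\xi_{j-1}|^2)$.

We use Freedman's inequality \cite[Thm.~1.6]{freedman} in the following form. A martingale
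that starts at $0$ and has increments bounded by $c$ reaches $x>0$, at a time when its
accumulated conditional variance is at most $v$, with probability at most
$(ev/(cx))^{x/c}$. Take $c=C\kappa^2T$ and $v=CT^{2-\sigma}$. First apply it to the centered
variables $|\tilde W_j|^2$, with $x=T$. Outside the exceptional event,
$\sum_j|\xi_j|^2\le CT$, so the conditional variances of the $\tilde D_j$ sum to at most $v$.
Then apply it to the conditionally centered variables $\pm\tilde D_j$, with $x=\eps T/8$.
For small $\kappa$ and large $T$, this proves \eqref{eq:uniform} outside an event of
probability $O(T^{-c'/\kappa^2})$, where $c'>0$ does not depend on $\kappa$. That is $o(p_T)$
once $c'/\kappa^2>a$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
\emph{Step 1: the parameters.} Let $\eps\in(0,1)$. For large $N$, the linear interpolant of
$y$ on the grid $\{j/N\}$ is within $\eps$ of $y$. Its slopes lie in the closed convex set
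$\cA$. So we can choose $K^{(1)},\dots,K^{(N)}$ such that the path $\hat y$ with $\hat y(0)=0$
and slope $J(K^{(j)})$ on the $j$th interval satisfies
\begin{equation}\label{eq:approx}
\hat y\le y+2\eps\one .
\end{equation}
Take $\cK$ from Lemma~\ref{lem:static}(iv). The policy switches at most $N$ times among
finitely many stabilizing gains. Its transition matrices therefore decay geometrically,
uniformly over the switching times. Hence there is $C_1$, depending on the gains but not on
$\kappa$, such that for large $T$
\begin{equation}\label{eq:crude}
Y_T\le C_1\Big(1+\frac1T\sum_{t\le T}|W_t|^2\Big)\one .
\end{equation}
For the same reason, $|X_t|\le C_1\kappa\sqrt T$ for $t<\tau$, and
$|X_\tau-W_\tau|\le C_1\kappa\sqrt T$.

\emph{Step 2: pathwise bounds.} Apply Lemma~\ref{lem:typical}, with tolerance $\eps/N$, to
each of the finitely many gains, and let $\cT_T$ be the intersection of the events. We choose
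$\kappa$ last, so the terms that contain $C_1\kappa$ can be made as small as we wish. Summing
over the nominal blocks and using \eqref{eq:approx}, we find that on $\cT_T$, for large $T$,
\begin{equation}\label{eq:track}
Y_t\le y(t/T)+5\eps\one\qquad\text{for all }t\le\tau .
\end{equation}
Put $\Phi_y(s,w)=\Phi(y(s),ww\tp+(1-s)\Sigma)$. If $\tau<T$ is the only shock, we apply the
lemma once more, from $\tau$ to $T$. With $s$, $w$ and $K$ as in Algorithm~\ref{algo},
\[
L_T\le\max_i[y_i(s)+w\tp P_i^Kw+(1-s)J_i(K)]+8\eps(1+|w|^2)
\le(1+\eps)\Phi_y(s,w)+8\eps(1+|w|^2).
\]
Fix any $\mu\in\Delta$. Since $\mu\cdot\dot y\ge\varphi(\mu)$, we have
$\Phi_y(s,w)\ge\varphi(\mu)+w\tp P_\mu w$ and $\max_iy_i(1)\ge\varphi(\mu)$. So there is $C_0$,
independent of $\eps$, such that on $\cT_T$
\[
L_T\le(1+C_0\eps)\times
\begin{cases}\max_iy_i(1)&\text{if there is no shock},\\
\Phi_y(\tau/T,W_\tau/\sqrt T)&\text{if there is exactly one shock}.\end{cases}
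\]

\emph{Step 3: the tail.} We may assume $H_y(b)<\infty$, so that $b\ge\max_iy_i(1)$. Let
$b'=(1+\eps)b$ and $\mathcal C=\{(s,w):\Phi_y(s,w)\ge b'\}$. By Lemma~\ref{lem:static}(iii),
$\Phi_y(s,0)\le\max_iy_i(1)<b'$. So the closed set $\mathcal C$ is bounded away from
$\{w=0\}$. Two or more shocks occur with probability $O(p_T^2)$. Hence
\[
\frac{\P[L_T>(1+C_0\eps)b']}{p_T}\le o(1)+\frac1T\sum_{t<T}\nu_T\{w:(t/T,w)\in\mathcal C\}.
\]
By the portmanteau theorem and \eqref{eq:hazard}, the upper limit is at most
$(\mathrm{Leb}\otimes\nu)(\mathcal C)\le H_y(b)$. Lemma~\ref{lem:rho}(iii) then gives
$\limsup\VaR_{\beta p_T}(L_T)\le(1+C_0\eps)(1+\eps)q_y(\beta)$ for every $\beta>0$.

\emph{Step 4: integrability.} The variable $|W|^2$ has a regularly varying tail of index
$a>1$. The classical large deviation theorem for such variables \cite[Sec.~8.6]{ekm} states
that
\[
\P\Big[\sum_{t\le T}(|W_t|^2-\tr\Sigma)>xT\Big]\sim T\,\P[|W|^2>xT]
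\qquad\text{uniformly in }x\ge1 .
\]
By Potter's bounds, the right side is at most $Cp_Tx^{-a'}$ for large $T$. With
\eqref{eq:crude} this gives $\VaR_{\beta p_T}(L_T)\le C(1+\beta^{-1/a'})$ for all
$\beta\le\bar\beta$. This bound is $\omega$-integrable, so the reverse Fatou lemma yields
$\limsup\rho_T\le(1+C_0\eps)(1+\eps)\rho(y)$.

Finally, \eqref{eq:crude} shows that $Y_T^0$ is uniformly integrable. By \eqref{eq:track},
$Y_T^0\le y_0(1)+5\eps$ with probability tending to one. Thus
$\limsup\cJ_T\le y_0(1)+5\eps$. Rescaling $\eps$ completes the proof.
\end{proof}

\section{Quadratic Tail-Risk COCP}

Theorem~\ref{thm:main} lets us replace policies by plans. Consider the deterministic program
\begin{equation}\label{eq:limit}
V(b)\coloneqq\inf\{y_0(1):\ y\in\cY,\ \rho(y)\le b\},
\end{equation}
and let $b_*\coloneqq\inf_{y\in\cY}\rho(y)$. By Lemma~\ref{lem:rho} this program is convex, even
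when \eqref{eq:cocp} has a joint chance constraint.

\subsection{Strong Duality}\label{sec:duality}

For $\lambda\in\R^k$ with $\lambda\ge0$, let $K(\lambda)\coloneqq K_{(1,\lambda)}$ be the LQR gain
for the stage cost $g_0+\sum_{i\ge1}\lambda_ig_i$.

\begin{theorem}\label{thm:cocp}
If $b<b_*$, then \eqref{eq:cocp} is infeasible for all large $T$. If $b>b_*$, the following hold.

(i) Program \eqref{eq:limit} has an optimal plan with $\dot y(s)=J(K(\lambda(s)))$, where
$\lambda:[0,1]\to\R^k$ is bounded, nonnegative and nonincreasing.

(ii) $V_T(b)\to V(b)$. For each $\eps>0$, some instance of Algorithm~\ref{algo} is feasible and
has $\cJ_T\le V(b)+\eps$ for all large $T$. Its nominal gains are $K^{(j)}=K(\lambda^{(j)})$ with
$\lambda^{(1)}\ge\dots\ge\lambda^{(N)}\ge0$.

(iii) There is $\eta\ge0$ such that
\[
V(b)=\min_{y\in\cY}\big\{y_0(1)+\eta(\rho(y)-b)\big\}
=\lim_{T\to\infty}\ \inf_{\text{admissible policies}}\big\{\cJ_T+\eta(\rho_T-b)\big\}.
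\]
\end{theorem}

\begin{proof}
If $\rho_T\le b$, then $\VaR_{\bar\beta p_T}(L_T)\le b$, so $\P[L_T>b]\le\bar\beta p_T\to0$.
Theorem~\ref{thm:main}(a) thus applies to every sequence of feasible policies and gives a plan
with $\rho(y)\le b$. This proves infeasibility for $b<b_*$. It also proves
$\liminf V_T(b)\ge V(b)$. From now on let $b>b_*$.

(i) Along a minimizing sequence, $y_0(1)$ is bounded and $\max_iy_i(1)\le\rho(y)\le b$. By Helly's
theorem a subsequence converges pointwise to a path $\bar y$, whose difference quotients lie in
$\cA$. Lemma~\ref{lem:rho}(ii) gives $\rho(\bar y)\le b$. The plan
$y^*(s)=\int_0^s\dot{\bar y}$ lies below $\bar y$, so it is optimal.

Since $b>b_*$, Slater's condition holds. So there is $\eta\ge0$ such that $y^*$ minimizes
$y_0(1)+\eta\rho(y)$ over $\cY$, and $\eta(\rho(y^*)-b)=0$. The functional $\rho$ is convex and
continuous on $C([0,1];\R^{k+1})$. By the subdifferential sum rule \cite[Ch.~I]{ekeland} and the
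Riesz theorem, it has a subgradient $\pi$ at $y^*$, a vector measure, such that $y^*$ minimizes
$y_0(1)+\eta\int y\cdot d\pi$ over $\cY$. As $\rho$ is nondecreasing and does not depend on $y_0$,
we have $\pi\ge0$ and $\pi_0=0$. Put $\lambda_i(s)=\eta\,\pi_i((s,1])$. By Fubini's theorem,
\[
y_0(1)+\eta\int y\cdot d\pi=\int_0^1(1,\lambda(s))\cdot\dot y(s)\,ds .
\]
The integrand is at least $\varphi(1,\lambda(s))$, with equality for the plan with derivative
$J(K(\lambda(s)))$. So equality holds almost everywhere for $y^*$. By Lemma~\ref{lem:static}(ii),
$\dot y^*\ge J(K(\lambda))$ almost everywhere. The plan with derivative $J(K(\lambda))$ therefore
lies below $y^*$, and it is optimal as well.

(ii) The function $V$ is convex and finite on $(b_*,\infty)$, hence continuous there. Apply
Theorem~\ref{thm:main}(b), with a small tolerance, to the plan from (i) for a budget slightly below
$b$. This gives the required policy, and $\limsup V_T(b)\le V(b)$. The derivative of this plan has
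bounded variation, so the gains $K^{(j)}=K(\lambda(j/N))$ satisfy \eqref{eq:approx} for large $N$.
No other property of the nominal gains was used.

(iii) The first equality was shown in (i). The infimum on the right is at most $V_T(b)$. If
$\eta>0$, near-minimizers have bounded $\rho_T$, so Theorem~\ref{thm:main}(a) gives the matching
lower bound. If $\eta=0$, then $V(b)=\varphi(e_0)$, and the lower bound follows from
Lemma~\ref{lem:lower} with $\ell=e_0$.
\end{proof}

The multiplier $\lambda(s)$ is the price of budget at time $sT$. It decreases because budget spent
early lowers the reserve against all later shocks, while budget spent late affects only the few
steps that remain.

\begin{remark}\label{rem:scales}
Consider the constraint $\P[L_T>b]\le\delta_T$ with $b>0$ and $\delta_T\to0$. If
$\delta_T/p_T\to0$, it is eventually infeasible, since
$H_y(b)\ge\E(\Theta\tp P_\mu\Theta/b)^a>0$ for every plan. Suppose instead that
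$\delta_T/p_T\to\infty$ and that some gain has $\max_iJ_i(K)<b$. Then the optimal cost tends to
\[
\bar V(b)\coloneqq\min\{v_0:\ v\in\cA,\ \max_iv_i\le b\},
\]
the cost of meeting the budgets on average. The lower bound follows from
Theorem~\ref{thm:main}(a), because $y(1)\in\cA$. For the upper bound, gains with $\max_iJ_i(K)<b$
approach $\bar V(b)$ by convexity of $\cA$. By Lemma~\ref{lem:typical}, each of them violates the
budget with probability $O(p_T)$.
\end{remark}

\subsection{The Optimal Schedule for One Budget}\label{sec:single}

Let $k=1$ and consider the constraint $\P[L_T>b]\le\beta p_T$. Now $\Delta=\{e_1\}$, and one can
take $\cK=\{K_{e_1}\}$: after a shock the policy applies the LQR gain of the risk functional. Put
\[
r_0=b-\varphi(e_1),\qquad c_\Theta=\E(\Theta\tp P_{e_1}\Theta)^a,\qquad
\zeta(\lambda)=J_1(K(\lambda))-\varphi(e_1).
\]
The gain $K(\lambda)$ consumes reserve at the rate $\zeta(\lambda)\ge0$. This rate is smooth, and
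it is nonincreasing because $\varphi$ is concave. We assume that $r_0>0$ and that cost and risk
conflict, meaning $K(0)\ne K_{e_1}$, or equivalently $\zeta(0)>0$. A plan with reserve
$r(s)=d_{e_1}(s,y(s),b)$ has $H_y(b)=c_\Theta\int_0^1(r^+)^{-a}ds$. Define
\[
\beta_-=c_\Theta r_0^{-a},\qquad
\beta_+=c_\Theta\int_0^1\big((r_0-s\zeta(0))^+\big)^{-a}ds\ \in(\beta_-,\infty].
\]

\begin{theorem}\label{thm:single}
If $\beta<\beta_-$, the problem is infeasible for large $T$. If $\beta\ge\beta_+$, the optimal cost
tends to the unconstrained LQR cost. If $\beta_-<\beta<\beta_+$, there are $\vartheta>0$ and
functions $r>0$, $\lambda\ge0$ on $[0,1]$ with
\begin{equation}\label{eq:ode}
\dot r=-\zeta(\lambda),\qquad\dot\lambda=-a\vartheta\,r^{-a-1},\qquad r(0)=r_0,\qquad\lambda(1)=0,
\end{equation}
and $c_\Theta\int_0^1r^{-a}ds=\beta$. For any such solution, the plan with derivative
$J(K(\lambda(s)))$ is optimal, and $V_T(b)\to\int_0^1J_0(K(\lambda(s)))\,ds$.
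\end{theorem}

\begin{proof}
Every plan has $r\le r_0$, with equality for the plan $sJ(K_{e_1})$. So
$b_*=\varphi(e_1)+(c_\Theta/\beta)^{1/a}$, and $b-b_*$ has the sign of $\beta-\beta_-$. The LQR plan
$sJ(K(0))$ has $H_y(b)=\beta_+$. Theorem~\ref{thm:cocp} now gives the first two claims.

We next solve \eqref{eq:ode} for a given $\vartheta>0$. Integrate backward from $r(1)=r_1>0$ and
$\lambda(1)=0$. Then $r\ge r_1$, $\lambda\ge0$, and both derivatives are bounded. So the solution
exists on $[0,1]$ and is continuous in $r_1$. Differentiation in $s$ confirms the first equality in
\[
\vartheta\big(r_1^{-a}-r(s)^{-a}\big)=\int_0^{\lambda(s)}\zeta(u)\,du
=\varphi(1,\lambda(s))-\lambda(s)\varphi(e_1)-\varphi(e_0)\le J_0(K_{e_1}).
\]
Hence $r(0)\to0$ as $r_1\to0$. Since also $r(0)\ge r_1$, some $r_1$ gives $r(0)=r_0$.

Let $y$ be the plan with derivative $J(K(\lambda))$, whose reserve is $r$. Let $\tilde y$ be any plan,
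with reserve $\tilde r$. We use $(1,\lambda)\cdot\dot{\tilde y}\ge(1,\lambda)\cdot\dot y$, then
integration by parts, and then convexity:
\[
\tilde y_0(1)-y_0(1)\ge\int_0^1\lambda\,(\dot{\tilde r}-\dot r)\,ds
=\vartheta\int_0^1a\,r^{-a-1}(\tilde r-r)\,ds
\ge\vartheta\int_0^1\big(r^{-a}-(\tilde r^+)^{-a}\big)ds .
\]
The last inequality is strict unless $\tilde r=r$. Thus $y$ minimizes
$y_0(1)+(\vartheta/c_\Theta)H_y(b)$, and every minimizer has reserve $r$. In particular, $y$ is
optimal when $H_y(b)=\beta$.

It remains to match $\beta\in(\beta_-,\beta_+)$. Let $y^*$ be an optimal plan. By Slater's condition,
the constraint $H_y(b)\le\beta$ has a multiplier $\vartheta/c_\Theta\ge0$. If $\vartheta=0$, then
$y_0^*(1)=\varphi(e_0)$. Lemma~\ref{lem:static}(ii) would give $\dot y^*\ge J(K(0))$, and so
$H_{y^*}(b)\ge\beta_+>\beta$. Hence $\vartheta>0$ and $H_{y^*}(b)=\beta$. By the previous paragraph,
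the solution of \eqref{eq:ode} for this $\vartheta$ has the same reserve as $y^*$.
\end{proof}

The family of schedules \eqref{eq:ode} depends on the noise only through its covariance and its tail
index. The law of $\Theta$ is needed only to match $\vartheta$ to a given risk level.

\subsection{Comparison with Linear Policies}\label{sec:linear}

We now compare with the class used in \cite{talebi}, in which one gain $K\in\cS$ is applied at all
times and for all horizons. For $b>\max_iJ_i(K)$, such a policy satisfies
\begin{equation}\label{eq:linear}
\frac{\P[L_T>b]}{p_T}\to\E\max_i\Big(\frac{\Theta\tp P_i^K\Theta}{b-J_i(K)}\Big)^a .
\end{equation}
This is a one-jump estimate of a familiar kind \cite{hult,mikosch}, and it follows from
Lemma~\ref{lem:typical}. Indeed, take $\eps$ and then $\kappa$ small. Outside an event of probability
$o(p_T)$, the event $\cT_T$ holds and there is at most one shock. With no shock, $L_T$ is within
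$C\eps$ of $\max_iJ_i(K)$. With one shock $w\sqrt T$, the difference
$L_T-\max_i[J_i(K)+w\tp P_i^Kw]$ is at most $C\eps(1+|w|^2)$. It is at least $-C\eps(1+|w|^2)$ if the
shock precedes $(1-\eps)T$. Now sum \eqref{eq:homog} over the shock times and let $\eps\downarrow0$.

\begin{theorem}\label{thm:linear}
(i) Let $k=1$ and $\varphi(e_1)<b<J_1(K(0))$. Among sequences of policies with
$\limsup\cJ_T\le\bar V(b)+\delta$, let $\beta_{\rm all}(\delta)$ be the infimum of
$\limsup\P[L_T>b]/p_T$. Let $\beta_{\rm lin}(\delta)$ be the same infimum over fixed gains. There are
$c,C>0$ such that, for all small $\delta>0$,
\[
c\,\delta^{1-a}\le\beta_{\rm all}(\delta)\le C\,\delta^{1-a},\qquad
\beta_{\rm lin}(\delta)\ge c\,\delta^{-a}.
\]
(ii) Let $k$ be arbitrary, let $\omega$ be the point mass at $\beta$, and let $b_{\rm lin}$ be the
infimum of $\limsup\VaR_{\beta p_T}(L_T)$ over fixed gains. Then $b_{\rm lin}\le k\,b_*$. For every
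$n$ that is a power of two, there is an instance with $k=2n+1$ and $b_{\rm lin}\ge(n/10)\,b_*$.
\end{theorem}

\begin{proof}
(i) The function $\bar V$ is convex, nonincreasing and finite on $[\varphi(e_1),\infty)$. By
Lemma~\ref{lem:static}(ii), it is above its minimum to the left of $J_1(K(0))$. So its slopes near $b$
are finite and bounded away from zero. Consequently, every $v\in\cA$ with $v_0\le\bar V(b)+\delta$ has
$v_1\ge b-C\delta$.

For a fixed gain with $J_1(K)<b$, \eqref{eq:linear} and $P_1^K\succeq P_{e_1}$ now give a limit of at
least $c_\Theta(C\delta)^{-a}$. If $J_1(K)\ge b$, the limit is infinite, by \eqref{eq:linear} and
monotonicity in $b$.

For the upper bound, choose $v\in\cA$ with $v_1=b-c\delta$ and $v_0\le\bar V(b)+\delta/2$. The plan
$y(s)=sv$ has reserve $c\delta+(1-s)(v_1-\varphi(e_1))$, so $H_y(b)\le C\delta^{1-a}$. Now apply
Theorem~\ref{thm:cocp}(ii). For the lower bound, take any $\beta>\beta_{\rm all}(\delta)$, and note
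that $\beta_{\rm all}(\delta)\ge\beta_-$ and $\beta_+=\infty$. The optimal plan of
Theorem~\ref{thm:single} costs at most $\bar V(b)+\delta$, so $r(1)\le C\delta$. Since
$|\dot r|\le\zeta(0)$, we get
$\beta\ge c_\Theta\int_0^1(C\delta+(1-s)\zeta(0))^{-a}ds\ge c\,\delta^{1-a}$.

(ii) Let $\mu\in\Delta$ be uniform and $K=K_\mu$. Then $P_i^K\preceq kP_\mu$ for $1\le i\le k$, so
\eqref{eq:linear} gives
\[
b_{\rm lin}\le k\Big[\varphi(\mu)+\big(\E(\Theta\tp P_\mu\Theta)^a/\beta\big)^{1/a}\Big].
\]
The bracket is at most $b_*$, because $d_\mu\le b-\varphi(\mu)$ along every plan.

For the example, let $O$ be an orthogonal $n\times n$ matrix with entries $\pm n^{-1/2}$. Let
$\Gamma=[I\;\,O]$, with unit columns $\theta_1,\dots,\theta_{2n}$. Take $A=0$, $B=0$, $m=2n$, $G_0=I$,
\[
g_i=u_i^2\quad(1\le i\le2n),\qquad g_{2n+1}=|x+\Gamma u|^2 .
\]
Let $\Theta$ be uniform on the vectors $\pm\theta_j$, and let $W$ be $\Theta$ times an independent
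Pareto variable of index $\alpha$. Each $x=\theta_j$ can be cancelled by using only the other basis,
with $\|u\|_\infty=n^{-1/2}$. So $\theta_j\tp P_\mu\theta_j\le1/n$ for all $\mu\in\Delta$. Any fixed
plan then gives $b_*\le\max_iy_i(1)+\beta^{-1/a}/n$.

For a fixed gain put $\sigma_j=\max\{\|K\theta_j\|_\infty,\,|\theta_j+\Gamma K\theta_j|\}$, so that
$\sigma_j^2=\max_i\theta_j\tp P_i^K\theta_j$. Since $\Gamma\Gamma\tp=2I$,
\[
2n=\sum_j\theta_j\tp(\theta_j+\Gamma K\theta_j)-2\sum_j(K\theta_j)_j\le3\sum_j\sigma_j .
\]
By Jensen's inequality, the limit in \eqref{eq:linear} is at least $(9b)^{-a}$. Any $b$ above
$\limsup\VaR_{\beta p_T}(L_T)$ exceeds $\max_iJ_i(K)$, so it satisfies $(9b)^{-a}\le\beta$. Thus
$b_{\rm lin}\ge\beta^{-1/a}/9$, and the claim follows for small $\beta$.
\end{proof}

Part (i) applies to every system in which cost and risk conflict. For Student's $t$ noise with five
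degrees of freedom, the noise simulated in \cite{talebi}, an extra cost $\delta$ buys a violation
probability of order $\delta^{-3/2}T^{-3/2}$. Every fixed gain, including an ergodic-risk optimal
one, has a violation probability of order at least $\delta^{-5/2}T^{-3/2}$ at that cost. Part (ii)
shows why the recovery gain must depend on the direction of the shock. Its example uses the idea of
spreading a vector over a redundant frame \cite{lyubarskii}. Gaps of a similar kind are known for
affine rules in two-stage robust optimization \cite{bertsimas}.

\section{Conclusions}

Under regularly varying noise, linear quadratic control with cumulative tail constraints has an exact
long-horizon solution. The optimal cost is the value of a convex program over spending plans, and it
is approached by scheduled Riccati gains together with one recovery switch. This holds over all causal
policies, for joint and input-dependent budgets, and without a fourth moment.

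The results are limits without convergence rates, and they leave out the boundary budget $b=b_*$. They
assume a known model, full state observation, and risk functionals with a positive definite sum. They
also concern the tail constraint itself, so they do not settle duality for the variance-constrained
program of \cite{talebi} with an input-dependent functional. Output feedback is a natural next problem,
since there a shock must first be told apart from a sensor outlier.

\end{document}
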